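# Testing constraints on the Jacobian matrix of an unknown multivariate function from sample values: the optimal rate is determined by a rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many random samples $(x,F(x))$ are needed to decide whether the Jacobian matrix $J$ of an unknown function $F:(0,1)^d\to\mathbb R^c$ obeys a prescribed constraint $J(x)\in K$. The set $K$ may be any closed convex set with interior points, or any closed domain with $C^2$ boundary. If $F$ has bounded second derivatives, the smallest average violation detectable from $n$ samples has exact order
$$n^{-\frac1d-\frac1{m(2d-m)}},$$
where $m$ is the largest rank of a normal to $K$. Since $J$ cannot be estimated to better than $n^{-1/d}$, every such constraint is polynomially easier to test than $J$ is to learn. We also find the exact order for Hölder continuous $J$, for violations measured in $L^p$, and for samples with bounded errors.

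The rate is attained by a nearest neighbor algorithm that never rejects a true constraint. The matching lower bound holds for all tests and loses no logarithmic factor. The result covers monotonicity, Lipschitz bounds, dissipativity and bounds on the Jacobian determinant.

## I. Introduction

### A. The problem

Latrémolière, Narayanappa and Vojtěchovský [1] train a neural network $\widehat J$ to approximate the Jacobian matrix $J$ of an unknown function $F$. Their loss penalizes the residuals $F(b)-F(a)-\widehat J(a)(b-a)$ at nearby sample points $a,b$. Their aim is to obtain structural information about $F$, and the first application they propose is to confirm or refute physical restrictions, such as $\partial F/\partial x>0$, by inspecting $\widehat J$.

We ask how small a violation of such a restriction can be detected from a cloud of samples, by any method. Write the restriction as $J(x)\in K$ for all $x$, and measure its violation by the $L^p$ norm of $\operatorname{dist}(J,K)$. Suppose that $J$ is Hölder continuous of order $\beta\in(0,1]$ and that $F$ is observed at $n$ random points with errors at most $\sigma$. Our main result, Theorem VI.9, shows that the smallest detectable violation has exact order
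$$\varepsilon_{n,\sigma}=n^{-\frac\beta d-\frac1{\max(p,\kappa)}}+\sigma^{\frac{\beta}{1+\beta}},\qquad \kappa=\frac{md}{\beta}+m(d-m).\tag{1.1}$$
The constraint enters the exponent only through the largest rank $m$ of a matrix normal to $K$. Exact values and bounded second derivatives, as in the theorem of [1], correspond to $\sigma=0$ and $\beta=1$. In that case $\kappa=m(2d-m)$.

Two ideas underlie the result:

- A random sample contains a few very small simplices that lie almost in a prescribed $m$-plane. With the help of ordinary neighbors, they determine the relevant part of $J$ far more accurately than $J$ can be estimated at a typical point.
- Nothing else in the sample helps. We prove this with two priors whose difference is obtained by applying a determinantal differential operator to a bump function.

## II. Related results

### A. Estimating the Jacobian matrix

Losses built from first order residuals go back at least to Mukherjee and Zhou [2]. Nonasymptotic bounds for nearest neighbor gradient estimates are given in [3]. The theorem of [1] yields a uniform error $O(\varepsilon)$ for an $\varepsilon$-dense sample, under assumptions on the neighbors and on the trained network. With $n$ points, this resolves violations of order $n^{-1/d}$ at best.

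Krieg, Novak and Sonnleitner [4] find the optimal rates for approximation and integration from exact values at independent random points. Integration gains a polynomial factor over approximation because a preliminary approximation can be corrected by further samples. Our upper bound uses a similar division of labor.

### B. Testing shape constraints under random noise

For univariate Hölder functions in white noise, Juditsky and Nemirovski [5] show that testing positivity, monotonicity or convexity is as hard as estimation, up to logarithmic factors. Baraud, Huet and Laurent [6] test univariate differential inequalities in Gaussian regression. Sen [7] tests sign conditions on derivatives at a finite grid. Formula (1.1) shows that precise data behave differently from the white noise model.

### C. Property testing

Bounds on partial derivatives have been tested with queries chosen by the algorithm, on grids [8] and, with access to derivatives, on the cube [9]. Testing monotonicity from random examples was studied in [10], where detection rests on a birthday argument, and more recently in [11]. These papers measure the distance of $F$ itself from the property, and they do not assume continuity of $J$.

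### D. Tools

Our priors extend the moment matching method of Lepski, Nemirovski and Spokoiny [12]. The determinant we use is of catalecticant type. Such determinants classically detect whether a functional can be supported on few points [13]. Sets of derivatives compatible with finite data are central in the work of Fefferman and Klartag [14]. We also use an elementary form of Kergin interpolation [15]. What we need from these sources is proved below.

To our knowledge, the rate (1.1) has not appeared before, even for the single constraint $\partial F/\partial x_1\ge0$ in the plane.

## III. Preliminaries

### A. Notation and linear approximations

Let $U=(0,1)^d$. Vectors, matrices and polynomials carry the Euclidean norm $|\cdot|$ of their entries or coefficients, with inner product $\langle\cdot,\cdot\rangle$. For a cube $q$, we write $|q|$ for its volume and $x_q$ for its center.

Given $0<\beta\le1$ and $L,R>0$, let $\mathcal F$ be the class of $C^1$ functions $F:U\to\mathbb R^c$ such that
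$$|J_F(x)|\le R,\qquad |J_F(x)-J_F(y)|\le L|x-y|^\beta\qquad(x,y\in U).$$
Every $F\in\mathcal F$ satisfies
$$|F(y)-F(x)-J_F(x)(y-x)|\le L|y-x|^{1+\beta}.\tag{3.1}$$

### B. The testing problem

For a nonempty closed set $K\subseteq\mathbb R^{c\times d}$ and $1\le p<\infty$, put
$$V_p(F)=\Big(\int_U\operatorname{dist}(J_F(x),K)^p\,dx\Big)^{1/p}.$$
The constraint holds exactly when $V_p(F)=0$.

A *test* is a possibly randomized rule that accepts or rejects after seeing the sample. Its *risk at $\varepsilon$* is the sum of two suprema over $F\in\mathcal F$ and over the permitted measurement errors: the probability of rejecting when $V_p(F)=0$, and the probability of accepting when $V_p(F)\ge\varepsilon$. An empty supremum counts as zero.

Fix $\alpha\in(0,1)$. The *smallest detectable violation* $\varepsilon^*$ is the infimum of those $\varepsilon$ at which some test has risk at most $\alpha$.

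### C. The rank of a constraint

Call a closed set $K\ne\mathbb R^{c\times d}$ with nonempty interior *admissible* if either $K$ is convex, or $K=\{\Phi\ge0\}$ for a $C^2$ function $\Phi$ whose gradient does not vanish on $\{\Phi=0\}$.

A unit matrix $A$ is a *normal* to $K$ at $M_0\in\partial K$ if, for some $s>0$, the ball of radius $s$ about $M_0+sA$ lies in $K$. The *rank* $m$ of $K$ is the largest rank of a normal to $K$. Thus $1\le m\le\min(c,d)$.

**Lemma III.1.** *Let $K$ be admissible of rank $m$.*

*(a) If $A$ is a normal at $M_0$, there is $C$ such that, for every matrix $E$,*
$$\langle A,E\rangle\ge C|E|^2\ \Longrightarrow\ M_0+E\in K,\qquad \operatorname{dist}(M_0+E,K)\ge-\langle A,E\rangle-C|E|^2 .$$

*(b) There is $C=C(K,R)$ such that every $M\notin K$ with $|M|\le R$ admits a unit matrix $A$ of rank at most $m$ with*
$$\operatorname{dist}(M,K)\le C\big(|\langle A,M'-M\rangle|+|M'-M|^2\big)\qquad\text{for all }M'\in K.$$

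*Proof.* (a) For small $s$, the open ball of radius $s$ about $M_0-sA$ misses $K$. In the convex case this holds because a supporting hyperplane at $M_0$ must be tangent to the inner ball. In the $C^2$ case it follows from Taylor's formula, with $s$ uniform on compact subsets of $\partial K$. The inner ball gives the first assertion with $C=1/(2s)$. The outer ball gives the second, since
$$|E+sA|\le s+\langle A,E\rangle+|E|^2/(2s).$$

(b) In the $C^2$ case, let $M_1$ be a point of $K$ nearest to $M$, and let $A$ be the normal there. Then $M_1-M=\operatorname{dist}(M,K)A$. For $M'\in K$, part (a) gives
$$\langle A,M'-M_1\rangle\ge-C|M'-M_1|^2\ge-4C|M'-M|^2,$$
with $C$ uniform because $M_1$ ranges over a bounded set. The claim follows.

Now let $K$ be convex. A boundary point nearest to an interior point has a normal, so points with a normal are dense in $\partial K$. Passing to limits, every boundary point has a supporting half-space whose inner unit normal has rank at most $m$. Fix a ball in $K$ with center $M_*$ and radius $s$. Let $M_1$ be the point where the segment from $M_*$ to $M$ meets $\partial K$, and take such a supporting normal $A$ at $M_1$. Then $\langle A,M_*-M_1\rangle\ge s$, and so, for $M'\in K$,
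$$\langle A,M'-M\rangle\ge\langle A,M_1-M\rangle\ge \frac{s|M_1-M|}{|M_*-M_1|}\ge\frac{s\operatorname{dist}(M,K)}{R+|M_*|}.\qquad\square$$

## IV. The algorithm

### A. Illustrating the algorithm

We first explain the exponent informally. Take $d=2$, $c=1$, $\beta=1$ and the constraint $\partial_1F\ge0$. Typical neighbors lie at distance $h=n^{-1/2}$, and they determine the gradient to within $h$.

Suppose that two sample points lie at a much smaller distance $r=th$, along a line making an angle $t$ with the first axis. Their difference quotient differs from $\partial_1F$ by a curvature term of order $r$ and by a term close to $t\,\partial_2F$. The typical neighbors allow us to subtract the latter with error $th$. We therefore know $\partial_1F$ at this location to within $th$.

The expected number of such pairs is about $n^2r^2t=nt^3$. Hence we can take $t=n^{-1/3}$, and we detect violations of order $n^{-5/6}$.

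For a constraint of rank $m$ we need $m$ short edges, each of length $ht^{1/\beta}$ and within angle $t$ of the row space of the normal. Each edge occurs with probability about $t^{d/\beta}t^{d-m}$. This accounts for $\kappa$.

### B. The algorithm

> **Algorithm 1: JacobianTest**
>
> **Input:** a sample $(X_i,Y_i)_{i\le n}$; the set $K$; the numbers $L,\beta,\sigma$; a radius $r_{max}$.
>
> **For** $i=1,\dots,n$:
>
> 1. Let $N_i=\{j:0<|X_j-X_i|\le r_{max}\}$.
> 2. **Reject** if no $M\in K$ satisfies
> $$|Y_j-Y_i-M(X_j-X_i)|\le L|X_j-X_i|^{1+\beta}+2\sigma\quad\text{for all }j\in N_i.\tag{4.1}$$
>
> **Accept** if no rejection has occurred.

### C. Notes on the algorithm

- Suppose that $F\in\mathcal F$ obeys the constraint and $|Y_i-F(X_i)|\le\sigma$ for all $i$. By (3.1), $M=J_F(X_i)$ satisfies (4.1). A true constraint is therefore never rejected.
- The algorithm asks whether some $K$-valued $\widehat J$ makes all the residuals of [1] small. It compares each residual with $|b-a|^{1+\beta}$ instead of $|b-a|$, which gives unusually close pairs more weight.
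- The algorithm does not use $m$, $p$ or the sampling density, and $r_{max}=\infty$ is allowed.
- For $\sigma=0$, a radius of order $n^{-1/d}$ suffices, so the sets $N_i$ have bounded expected size. For convex $K$, each step is a convex feasibility problem in $cd$ variables.

## V. Examples and results

Table I lists the ranks of some common constraints. The first three are intersections of half-spaces with normals of rank one. Every boundary point of such a set has a supporting half-space of rank one, obtained as a limit of half-spaces that exclude nearby exterior points. The supporting half-space is unique wherever a normal exists, so $m=1$. The other entries follow directly from the definition.

**Table I. The rank of a constraint.**

| Constraint | Meaning | $m$ |
|---|---|---|
| $\partial F_i/\partial x_j\ge0$ for prescribed pairs $(i,j)$ | monotone responses | $1$ |
| operator norm of $J$ at most $1$ | Lipschitz bound | $1$ |
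| $J+J^\top$ positive semidefinite | monotone operator | $1$ |
| any admissible $K$ with $c=1$ | scalar function | $1$ |
| $\sum_{i\le k}\partial F_i/\partial x_i\le0$ | dissipativity when $k=c=d$ | $k$ |
| Frobenius norm of $J$ at most $1$ | bounded sensitivity | $\min(c,d)$ |
| $\det J\ge1$ | volume expansion | $d$ |

For $\beta=p=1$ and $\sigma=0$, Theorem VI.9 says that detecting a violation of size $\varepsilon$ takes on the order of $\varepsilon^{-d\kappa/(d+\kappa)}$ samples. By Lemma VI.3, estimating $J$ to within $\varepsilon$ takes at least on the order of $\varepsilon^{-d}$. Table II compares the exponents.

**Table II. The exponent of $1/\varepsilon$ in the number of samples.**

| $d$ | estimating $J$ | $m=1$ | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|---|---|
| 1 | 1 | 1/2 | | | |
| 2 | 2 | 6/5 | 4/3 | | |
| 3 | 3 | 15/8 | 24/11 | 9/4 | |
| 4 | 4 | 28/11 | 3 | 60/19 | 16/5 |

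Lemma VI.3 also shows that no deterministic set of $n$ points can detect all violations of order smaller than $n^{-\beta/d}$. For this problem, a random cloud is polynomially better than a regular grid or any other fixed design.

## VI. Optimality of the Jacobian test: A formal proof

### A. The assumptions

The first assumption concerns the function.

**Assumption 1.** $F\in\mathcal F$.

The second concerns the sample. Exact values correspond to $\sigma=0$.

**Assumption 2.** The points $X_1,\dots,X_n$ are independent, with a common density on $U$ bounded between two positive constants. The values satisfy $|Y_i-F(X_i)|\le\sigma$, where $0\le\sigma\le1$. The errors are otherwise arbitrary.

The third concerns the constraint. Its last clause holds whenever $R$ is large enough, and it is needed only for the lower bound.

**Assumption 3.** $K$ is admissible of rank $m$, and it has a normal of rank $m$ at a point $M_0$ with $|M_0|<R$.

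The symbols $\lesssim$, $\gtrsim$, $\asymp$, $O(\cdot)$ and $C$ refer to constants depending only on $c,d,\beta,L,R,K,p,\alpha$ and the density bounds. Let $h$ be the power of $2$ with $\frac12n^{-1/d}<h\le n^{-1/d}$. Since $\kappa\ge d/\beta$,
$$2^{-d}<nh^d\le1,\qquad h^{2\beta}\le n^{-\beta/d-1/\kappa}.\tag{6.1}$$

### B. The upper bound

Put $\delta(x)=\operatorname{dist}(J_F(x),K)$ and $\gamma=1/(4d)$. Let $\Lambda_0\ge1$ be a constant, to be chosen below.

Consider a cube $q\subseteq U$ of side $r\le h$ with $\delta(x_q)>0$, and put $t=(r/h)^\beta$. Let $A$ be given by Lemma III.1(b) for $M=J_F(x_q)$. Choose an orthonormal basis $b_1,\dots,b_d$ with $Ab_k=0$ for $k>m$.

A *short frame* in $q$ consists of sample points $x_0,\dots,x_m$ such that $|x_0-x_q|\le r/16$ and, for $1\le i\le m$,
$$x_i-x_0=\frac r4\Big(b_i+\sum_ks_{ik}b_k\Big),\qquad |s_{ik}|\le\begin{cases}\gamma,&k\le m,\\ \gamma t,&k>m.\end{cases}$$
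A *long frame* at $x_0$ consists of sample points $x'_1,\dots,x'_d$ such that
$$x_i'-x_0=\Lambda_0h\Big(\pm e_i+\sum_ks'_{ik}e_k\Big),\qquad|s'_{ik}|\le\gamma,$$
where $e_1,\dots,e_d$ is the standard basis.

**Lemma VI.1.** *Given $\Lambda_0$, there is a constant $\Lambda$ with the following property. Suppose that $r\ge h^2$, $r^{1+\beta}\ge\sigma$, $r_{max}\ge2\Lambda_0h$ and $\delta(x_q)\ge\Lambda r^\beta$. If there is a short frame in $q$ and a long frame at its point $x_0$, then Algorithm 1 rejects.*

*Proof.* Suppose that $M\in K$ satisfies (4.1) at $x_0$, and put $E=M-J_F(x_q)$. Every edge $v$ from $x_0$ in either frame has length at least $3r/16$. By (3.1) and (4.1),
$$|Ev|\le2L|v|^{1+\beta}+4\sigma+Lr^\beta|v|\lesssim|v|^{1+\beta}.$$
The long frame gives $\max_i|Ee_i|\le Ch^\beta+\frac14\max_i|Ee_i|$, so $|E|\lesssim h^\beta$. The short frame then gives
$$\max_{i\le m}|Eb_i|\le Cr^\beta+\tfrac14\max_{i\le m}|Eb_i|+t|E|.$$
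Since $th^\beta=r^\beta$, we obtain
$$|\langle A,E\rangle|=\Big|\sum_{i\le m}\langle Ab_i,Eb_i\rangle\Big|\lesssim r^\beta.$$
Also $|E|^2\lesssim h^{2\beta}\le r^\beta$. Lemma III.1(b) now yields $\delta(x_q)\le Cr^\beta$, a contradiction if $\Lambda>C$. $\square$

**Proposition VI.2.** *There is a constant $C_0$ such that, if $r_{max}\ge C_0(n^{-1/d}+\sigma^{1/(1+\beta)})$ and $V_p(F)\ge C_0\varepsilon_{n,\sigma}$, then Algorithm 1 rejects with probability at least $1-\alpha$.*

*Proof.* Adding sample points cannot undo a rejection. We may therefore keep only the first $\min(n,\lfloor2^{-d}\sigma^{-d/(1+\beta)}\rfloor)$ points. If this number is below a fixed constant, then $\varepsilon_{n,\sigma}\gtrsim1$, and the claim is vacuous for large $C_0$ because $V_p$ is bounded on $\mathcal F$. Otherwise, discarding the other points changes both thresholds in the statement by bounded factors. So we assume that $n$ is large and $\sigma\le h^{1+\beta}$.

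*Long frames.* Let $x_0\in U$ and $\Lambda_0h\le1/4$. For each $i$, the permitted positions of $x'_i$ fill a volume at least $(\gamma\Lambda_0h)^d$ of $U$. Choose $\Lambda_0$ so that, for each fixed $x_0$, the second half of the sample contains a long frame at $x_0$ with probability at least $1-\alpha/3$. This fixes $\Lambda$.

*A family of cubes.* Call a dyadic cube in $U$ of side $r\le h$ *violating* if $\delta\ge\Lambda r^\beta$ throughout it. The maximal violating cubes are disjoint and cover $\{\delta>0\}$ up to a null set. Call such a cube *usable* if $r\ge h^2$ and $r^{1+\beta}\ge\sigma$. Writing $t_q=(r/h)^\beta$, put
$$\Sigma=n\sum_{q\text{ usable}}|q|\,t_q^\kappa .$$

We claim that $\Sigma$ exceeds any prescribed constant $\Sigma_0$ once $C_0$ is large. Suppose that $\Sigma\le\Sigma_0$. Every violating cube of side $h$ is usable, so there are at most $2^d\Sigma_0$ of them. Every point of $U$ is then within $O(h)$ of a nonviolating cube of side $h$, and hence $\delta\lesssim h^\beta$ on $U$. A maximal violating cube of side $r<h$ has a nonviolating parent. Thus $\delta\lesssim r^\beta$ on every maximal violating cube, and
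$$V_p(F)\lesssim h^{2\beta}+\sigma^{\beta/(1+\beta)}+h^\beta\Big(\sum_{q\text{ usable}}|q|t_q^p\Big)^{1/p}.$$
The last factor is at most $(\Sigma/n)^{1/\max(p,\kappa)}$. This follows from $t_q\le1$ if $p\ge\kappa$, and from Jensen's inequality if $p<\kappa$. By (6.1), $V_p(F)\lesssim\varepsilon_{n,\sigma}$, with a constant depending on $\Sigma_0$. This proves the claim.

*Short frames.* Take a Poisson$(n/4)$ number of points and thin them to constant intensity. This shows that, outside an event of probability $o(1)$, the first half of the sample contains a homogeneous Poisson process of intensity $\asymp n$, independent of the second half.

Let $q$ be usable, of side $r$. The process has a point $x_0$ in the central ball of radius $r/16$ with probability $\gtrsim nr^d$. Given $x_0$, the boxes prescribed for $x_1,\dots,x_m$ lie in $q$, and they are disjoint from each other and from that ball. Each has volume $\asymp r^dt_q^{d-m}$. So the process contains a short frame in $q$ with probability
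$$\gtrsim nr^d\,(nr^dt_q^{d-m})^m\asymp n|q|t_q^\kappa.$$
These events are independent for different $q$. If $\Sigma_0$ is large, at least one of them occurs with probability at least $1-\alpha/3$. Select one short frame using the Poisson process alone, look for a long frame in the second half of the sample, and apply Lemma VI.1. The total probability of failure is at most $2\alpha/3+o(1)$. $\square$

*Remark.* If $m$ is replaced by $d$, the short frame alone gives $|E|\lesssim r^\beta$, and Lemma III.1 is not needed. Proposition VI.2 therefore holds with $\kappa=d^2/\beta$ for every nonempty closed set $K$.

### C. Reduction to the divergence

We turn to lower bounds. Let $A$ be a normal of rank $m$ at $M_0$. After a rotation of coordinates, which turns $U$ into a rotated cube, its singular value decomposition reads $A=\sum_{k\le m}\lambda_ky_ke_k^\top$, with $\lambda_k>0$ and orthonormal $y_k\in\mathbb R^c$.

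Identify $\mathbb R^m$ with the span of $e_1,\dots,e_m$. By a *field* we mean a map $G:\mathbb R^d\to\mathbb R^m$, and we write $\operatorname{div}G=\sum_{k\le m}\partial_kG_k$. For a small constant $\eta>0$, put
$$F_G(x)=M_0x+\eta\sum_{k\le m}\lambda_k^{-1}G_k(x)y_k .$$
Then $\langle A,J_{F_G}-M_0\rangle=\eta\operatorname{div}G$. By Lemma III.1(a), at every point,
$$\begin{gathered}\operatorname{div}G\ge C\eta|J_G|^2\ \Longrightarrow\ J_{F_G}\in K,\\ \operatorname{dist}(J_{F_G},K)\ge\eta\big(-\operatorname{div}G-C\eta|J_G|^2\big).\end{gathered}\tag{6.2}$$
If $|J_G|$ and the $\beta$-Hölder constant of $J_G$ are $O(1)$, then $F_G\in\mathcal F$ for small $\eta$.

The next lemma collects the bounds that follow from the usual bump construction.

**Lemma VI.3.** *We have $\varepsilon^*\gtrsim n^{-\beta/d-1/p}+\sigma^{\beta/(1+\beta)}$. If the random points are replaced by any $n$ deterministic points, then $\varepsilon^*\gtrsim n^{-\beta/d}$. For either kind of sample, every estimator of $J$ has worst-case expected $L^1$ error $\gtrsim n^{-\beta/d}$.*

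*Proof.* Fix a smooth field $G_*$ with compact support in $(-\frac12,\frac12)^d$ whose divergence is negative somewhere. Place a copy $\ell^{1+\beta}G_*((x-x_q)/\ell)$ in each of $k$ disjoint cubes $q\subseteq U$ of side $\ell$, and let $G$ be the sum. By (6.2), $V_p(F_G)\gtrsim\ell^\beta(k\ell^d)^{1/p}$. We compare $F_G$ with $x\mapsto M_0x$, which obeys the constraint.

First take $k=1$, and let $\ell$ be a small multiple of $n^{-1/d}$. The sample misses the cube with probability greater than $\alpha$, which gives the first term. Next let $\ell$ be a small multiple of $\sigma^{1/(1+\beta)}$, and take $k\asymp\ell^{-d}$. The two functions differ by at most $\sigma$, which gives the second term.

Finally take $2n$ cubes of side $\ell\asymp n^{-1/d}$. At least $n$ of them contain no sample point. For deterministic points, put bumps only in the empty cubes. For estimation, put bumps with independent random signs in all cubes; the signs in the empty cubes are independent of the data. $\square$

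### D. Two random fields

It remains to prove that $\varepsilon^*\gtrsim n^{-\beta/d-1/\kappa}$ when $\sigma=0$. We begin with two distributions on a space of polynomials.

Fix smooth functions $\chi,\tilde\chi$ with compact support in $(-\frac14,\frac14)^d$, such that $\chi\ge0$, $\chi\not\equiv0$, and $\tilde\chi=1$ on the support of $\chi$. Let $\mathcal P$ be the space of polynomial fields of degree at most $2m$. Let $\mathcal D$ be the space of polynomial fields of degree at most $m$ with zero divergence. We identify Euclidean spaces with their duals.

Consider the functions $f_0=1$ and $f_l(u)=u_l$, and the fields $\phi_0(u)=(u_1,\dots,u_m)$ and $\phi_k=e_k$, where $1\le k,l\le m$. For a linear functional $\xi$ on $\mathcal P$, define
$$H(\xi)=\big(\xi(f_l\phi_k)\big)_{0\le k,l\le m},\qquad\Delta(\xi)=\det H(\xi).$$
The polynomial $\Delta$ is homogeneous of degree $m+1$. It defines a differential operator $\Delta(\partial)$ with constant coefficients, acting on functions on $\mathcal P$. Put
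$$T=m(d-m)+1,\qquad D=2T(m+1),\qquad B(a)=(1-|a|^2)_+^{D+1}.$$
On any finite-dimensional Euclidean space, $B$ is a compactly supported $C^D$ function.

**Lemma VI.4.** *There are probability densities $\pi_0,\pi_1$ on the unit ball of $\mathcal P$, and constants $\mu>\zeta>0$, such that:*

*(a) $\pi_1-\pi_0$ is a constant multiple of $\Delta(\partial)^{2T}B$;*

*(b) $\operatorname{div}(\chi a)\ge-\mu+\zeta$ everywhere, for $\pi_0$-almost every $a$;*

*(c) with positive $\pi_1$-probability, $\operatorname{div}(\chi a)\le-\mu-\zeta$ throughout a fixed ball.*

*Proof.* Inside the unit ball, $\Delta(\partial)^{2T}B=(1-|a|^2)\Pi(a)$ for a polynomial $\Pi$. On the unit sphere,
$$\Pi(a)=(D+1)!\,\Delta(-2a)^{2T}.$$

For $x\in\mathbb R^d$, let $\xi_x(a)=\operatorname{div}(\chi a)(x)$. Elementary row and column operations in $H(\xi_x)$ replace each $u_l$ by $u_l-x_l$, both in $f_l$ and in $\phi_0$. The resulting matrix is triangular, with diagonal $(m\chi(x),\chi(x),\dots,\chi(x))$. Hence
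$$\Delta(\xi_x)=m\chi(x)^{m+1}.\tag{6.3}$$
If $\chi(x)=0$, then $\nabla\chi(x)=0$ and $\xi_x=0$. So $\Delta(\xi_x)\neq0$ whenever $\xi_x\ne0$.

Let $N(a)=\max_x(-\xi_x(a))$. This function is continuous and nonnegative, and its maximum on the unit ball is $N_1=\max_x|\xi_x|>0$. Every maximizer has the form $-\xi_x/|\xi_x|$. By (6.3), $\Pi$ is positive near every maximizer.

The function $\Delta(\partial)^{2T}B$ is therefore nonzero, and its integral is zero. Let $\pi_1$ and $\pi_0$ be its normalized positive and negative parts. Then (a) holds. The support of $\pi_0$ is compact and contains no maximizer of $N$, so the maximum $N_0$ of $N$ on this support is less than $N_1$. The support of $\pi_1$ contains every maximizer. By continuity, (b) and (c) hold with $\mu=(N_0+N_1)/2$ and $\zeta=(N_1-N_0)/4$. $\square$

We now place independent copies of these random polynomials in small cubes, and hide them behind fields that are divergence free outside thin layers.

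Fix an integer $j_0\ge0$. No constant below depends on it. Put
$$\ell_j=2^{-j}h,\qquad r=\ell_{j_0},\qquad t=(r/h)^\beta,\qquad w_j=w_02^{-j/(3d)},$$
where $w_0$ is chosen so that $10d\sum_{j\ge0}w_j=\frac12$. The cubes of *level* $0$ are the cells of the grid $h\mathbb Z^d$ contained in $U$. For large $n$ they fill at least half of $U$. Their dyadic subcubes of side $\ell_j$ are the cubes of level $j$.

*Layer $j$* is the set of points having some coordinate within $w_j\ell_j$ of $\ell_j\mathbb Z$. A cube $q$ of level $j_0$ is a *site* if the concentric open cube $q'$ of side $r/2$ misses layers $0,\dots,j_0$. If $w_j\ell_j\le r/4$, layer $j$ meets no such $q'$. Otherwise, the cubes of level $j_0$ that meet layer $j$ lie within $5w_j\ell_j$ of the grid hyperplanes of level $j$. They occupy a fraction at most $10dw_j$ of each cube of level $0$. So the sites have total volume at least $1/4$.

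Choose smooth $\ell_j$-periodic functions $\vartheta_j:\mathbb R\to[0,1]$ that vanish near $\ell_j\mathbb Z$, equal $1$ at distance at least $w_j\ell_j$ from it, and satisfy $|\vartheta_j^{(i)}|\lesssim(w_j\ell_j)^{-i}$ for $i=1,2$. Put
$$\Theta_j(x)=\prod_{k=1}^d\vartheta_j(x_k),\qquad \Xi(y)=C_1\sum_{j\le j_0}w_j^3\ell_j^{1+\beta}|\vartheta_j'(y)|,$$
where $C_1$ is a large constant. Our field is
$$\begin{aligned}G(x)={}&\mu r^\beta x_1e_1+\sum_{\text{sites }q}r^{1+\beta}\,(\chi a_q+\nu\tilde\chi b_q)\Big(\frac{x-x_q}r\Big)\\&+\sum_{j\le j_0}\ \sum_{Q\text{ of level }j}w_j^3\ell_j^{1+\beta}\,\mathbf 1_Q(x)\Theta_j(x)\,g_Q\Big(\frac{x-x_Q}{\ell_j}\Big)+\sum_{k\le m}\Big(\int_0^{x_k}\Xi\Big)e_k .\end{aligned}\tag{6.4}$$
Here $\nu>0$ is so small that $|\operatorname{div}(\nu\tilde\chi b)|\le\zeta/2$ whenever $b\in\mathcal P$ and $|b|\le1$.

All the coefficients $a_q,b_q\in\mathcal P$ and $g_Q\in\mathcal D$ are independent. The $b_q$ and $g_Q$ have densities proportional to $B$. We write $G^0$ for the field in which the $a_q$ have density $\pi_0$, and $G^1$ for the field in which they have density $\pi_1$.

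These fields have three properties.

**(P1)** *In both cases $|J_G|\lesssim h^\beta$, and the $\beta$-Hölder constant of $J_G$ is $O(1)$.*

Indeed, the sum over the cubes of level $j$ has a Jacobian matrix of size $O(w_j\ell_j^\beta)$ with Lipschitz constant $O(w_j\ell_j^{\beta-1})$. Its Hölder constant is therefore $O(w_j)$. The same bounds hold for the $j$th term of $\Xi$, and the $w_j$ are summable. For the first line of (6.4), the corresponding bounds are $O(r^\beta)$ and $O(r^{\beta-1})$.

**(P2)** *Almost surely, $\operatorname{div}G^0\ge\zeta r^\beta/2$ everywhere.*

Since $\operatorname{div}g_Q=0$, the divergence of the sum of level $j$ is at most $Cw_j^3\ell_j^{1+\beta}\sum_{k\le m}|\vartheta_j'(x_k)|$ in absolute value. For large $C_1$, the second line of (6.4) thus has nonnegative divergence. Now apply Lemma VI.4(b) to the first line.

**(P3)** *With probability $1-o(1)$ as $n\to\infty$, $\operatorname{div}G^1\le-\zeta r^\beta/2$ on a subset of $U$ of volume $\gtrsim1$.*

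The second line of (6.4) has zero divergence on $q'$ for every site $q$. The assertion follows from Lemma VI.4(c) and the law of large numbers over the sites.

### E. The two fields cannot be told apart

We need three lemmas. The first converts an algebraic bound into a bound on total variation.

**Lemma VI.5.** *Let $\varphi$ be a compactly supported $C^D$ function on a finite-dimensional Euclidean space. Let $P$ be a homogeneous polynomial of degree $D$, and let $\mathcal L$ be a linear map on that space. The image under $\mathcal L$ of the signed measure with density $P(\partial)\varphi$ has total variation at most*
$$C(\varphi,D)\,\sup\{|P(\xi)|:\xi\in\operatorname{range}\mathcal L^*,\ |\xi|\le1\}.$$

*Proof.* Expand $P$ in orthonormal coordinates adapted to $\ker\mathcal L$ and its orthogonal complement, which is $\operatorname{range}\mathcal L^*$. A term containing a derivative along $\ker\mathcal L$ integrates to zero on every fiber of $\mathcal L$. The coefficients of the other terms are those of the restriction of $P$ to $\operatorname{range}\mathcal L^*$, so they are bounded by a constant times the supremum. The $L^1$ norms of the derivatives of $\varphi$ of order $D$ are bounded uniformly over orthonormal coordinate systems. $\square$

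The second lemma is the main algebraic step. Its constant does not depend on the positions of the points, even when some of them nearly coincide.

**Lemma VI.6.** *Let $S\subset\mathbb R^d$ have at most $2m$ points, and let $S_0=\{u\in S:\chi(u)>0\}$. Given vectors $z_u\in\mathbb R^m$, put $\omega(G)=\sum_{u\in S}\langle z_u,G(u)\rangle$. Suppose that the functional $\xi(a)=\omega(\chi a)$ on $\mathcal P$ has norm at most $1$.*

*If $S_0$ has at most $m$ points, then $\Delta(\xi)=0$. Otherwise there are a unit vector $e\in\mathbb R^m$, orthogonal to $z_u$ for all $u\in S\setminus S_0$, and an affine function $f$ with $|f|=1$, such that*
$$\Delta(\xi)^2\lesssim|\omega(fe)|.$$

*Proof.* Let $s$ be the number of points of $S_0$. The matrix $H(\xi)$ is a sum of $s$ matrices of rank at most one, which proves the first assertion. Let $s>m$. The space
$$W=\{e\in\mathbb R^m:\langle e,z_u\rangle=0\text{ for all }u\in S\setminus S_0\}$$
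has dimension at least $m-(2m-s)=s-m\ge1$.

Work in the space of scalar polynomials of degree at most $2m-1$. Let $\mathcal E$ be the orthogonal complement of the polynomials vanishing on $S_0$, and let $\operatorname{pr}$ be the orthogonal projection onto $\mathcal E$. Then $\dim\mathcal E\le s$, and $\operatorname{pr}f=f$ on $S_0$. For $e\in W$, the functional $f\mapsto\omega(fe)$ depends only on values on $S_0$. It is therefore represented by some $\omega_e\in\mathcal E$, depending linearly on $e$.

The linear map
$$W\oplus\operatorname{span}(f_0,\dots,f_m)\to\mathcal E,\qquad(e,f)\mapsto\omega_e-\operatorname{pr}f,$$
has a domain of dimension at least $s+1$, and hence a nonzero kernel. It follows that there are unit vectors $e$ and $f$ in the two summands for which $\omega_e$ and $\operatorname{pr}f$ are linearly dependent. (If one component of the kernel vector is zero, choose that unit vector arbitrarily.) For this pair,
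$$|\omega_e|\,|\operatorname{pr}f|=|\langle\omega_e,\operatorname{pr}f\rangle|=|\omega(fe)|.\tag{6.5}$$

The entries of $H(\xi)$ are $O(1)$. The combination of its columns given by $f$ has entries
$$\xi(f\phi_k)=\xi\big((\operatorname{pr}f)\phi_k\big)=O(|\operatorname{pr}f|).$$
Hence $|\Delta(\xi)|\lesssim|\operatorname{pr}f|$.

For the rows we use the following fact. A smooth function $\psi$ agrees on any $s$ points of a fixed cube with a polynomial of degree less than $s$ and norm $O(\|\psi\|_{C^{s-1}})$. To see this, let $u^*$ be one of the points and write
$$\psi(u)=\psi(u^*)+\sum_i(u_i-u_i^*)\int_0^1\partial_i\psi\big(u^*+y(u-u^*)\big)\,dy.$$
Then interpolate the integrals at the other $s-1$ points, by induction.

The combination of rows $1,\dots,m$ of $H(\xi)$ given by $e$ has entries $\omega(\chi f_le)$. Applying the fact to $\psi=\chi f_l$ shows that these are $O(|\omega_e|)$. Hence $|\Delta(\xi)|\lesssim|\omega_e|$. Multiply the two bounds and use (6.5). $\square$

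The third lemma says that a random configuration rarely determines all the first $m$ partial derivatives of a polynomial. For $v_1,\dots,v_s\in\mathbb R^d$, let
$$\Gamma(v_1,\dots,v_s)=\max|\partial_k\psi(0)|.$$
The maximum is over $k\le m$ and over scalar polynomials $\psi$ of degree at most $m$, with $|\psi|\le1$, that vanish at $0,v_1,\dots,v_s$. Note that $\Gamma\le1$. We interpret division of a positive number by zero as $\infty$.

**Lemma VI.7.** *Let $m<d$, $m\le s\le2m-1$ and $0<|v_i|\le\sqrt d$. If $\mathsf O$ is a uniformly distributed orthogonal matrix and $\tau>0$, then*
$$\mathbb E\min\Big(1,\frac{\tau}{\Gamma(\mathsf Ov_1,\dots,\mathsf Ov_s)}\Big)^T\lesssim\tau^{m(d-m)}\prod_{i>m}|v_i|^{-m}.$$

*Proof.* Start with a linear map $\Psi:\mathbb R^d\to\mathbb R^{d-m}$ that has orthonormal rows and vanishes at $v_1,\dots,v_m$. For $i=m+1,\dots,s$ in turn, modify $\Psi$ in two steps. First rotate the target space so that all components except the last vanish at $v_i$. Then multiply the last component by the affine function $v\mapsto|v_i|-\langle v,v_i\rangle/|v_i|$.

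The final map has degree at most $m$ and bounded coefficients, and it vanishes at $0,v_1,\dots,v_s$. Its Jacobian matrix $M=J_\Psi(0)$ satisfies
$$\det(MM^\top)^{1/2}=\prod_{i>m}|v_i|.$$
The components of $\Psi\circ\mathsf O^{-1}$ show that $\Gamma(\mathsf Ov_1,\dots,\mathsf Ov_s)$ is at least a constant times the operator norm of $M$ on the uniformly distributed $m$-plane $\mathsf O^{-1}\mathbb R^m$.

Realize this plane as the column space of a standard Gaussian $d\times m$ matrix $Z$. By rotation invariance, the event $|Z|\le1$ is independent of the plane. On this event, if the norm of $M$ on the plane is at most $y$, then $|MZ|\le y$. The $m$ columns of $MZ$ are independent, with densities on $\mathbb R^{d-m}$ bounded by $\det(MM^\top)^{-1/2}$. Therefore, for all $y>0$,
$$\mathbb P(\Gamma\le y)\lesssim y^{m(d-m)}\prod_{i>m}|v_i|^{-m}.$$
The expectation in the statement is at most $\sum_{k\ge0}2^{-T(k-1)}\,\mathbb P(\Gamma\le2^k\tau)$. Since $T>m(d-m)$, the bound follows. $\square$

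**Proposition VI.8.** *The total variation distance between the laws of $(X_i,G^0(X_i))_{i\le n}$ and $(X_i,G^1(X_i))_{i\le n}$ is $O(nt^\kappa)$.*

*Proof.* Condition on the points $X_i$. Pass from $G^0$ to $G^1$ by changing the law of one coefficient $a_q$ at a time. Let $d_q$ be the total variation distance between the laws of the observed values before and after the change at the site $q$. It suffices to bound $\sum_q\mathbb E\,d_q$.

*Step 1: isolating a site.* If $q$ contains more than $2m$ sample points, we use $d_q\le1$. Otherwise, let $Q$ be the largest cube of any level that contains $q$ and has at most $2m$ sample points. Let $j$ be its level, and put
$$\rho=r/\ell_j\le1,\qquad\tau_j=w_j^{-3}\rho^\beta\ge\rho .$$
Use the coordinate $u=(x-x_q)/r$, and let $S$ be the set of sample points of $Q$ in this coordinate.

Condition also on all coefficients except $(a_q,b_q,g_Q)$. The observed values outside $Q$ are then fixed. Those in $Q$ equal a fixed vector plus $r^{1+\beta}\mathcal L(a_q,b_q,g_Q)$, where $\mathcal L(a,b,g)$ lists the values at the points of $S$ of
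$$\chi(u)a(u)+\nu\tilde\chi(u)b(u)+\frac{\Theta_j(x)}{\rho\tau_j}\,g\Big(\frac{x-x_Q}{\ell_j}\Big).$$

An element of $\operatorname{range}\mathcal L^*$ is given by a functional $\omega$ as in Lemma VI.6. If this element has norm at most $1$, then
$$|\omega(\chi a)|\le|a|,\qquad|\omega(\tilde\chi b)|\le|b|/\nu,\qquad\Big|\omega\Big(\Theta_j\,g\Big(\frac{x-x_Q}{\ell_j}\Big)\Big)\Big|\le\rho\tau_j|g|\tag{6.6}$$
for all $a,b\in\mathcal P$ and $g\in\mathcal D$. Apply Lemma VI.5 with $\varphi=B(a)B(b)B(g)$, and use Lemma VI.4(a). We obtain
$$d_q\lesssim\sup\Delta(\xi)^{2T},\tag{6.7}$$
where $\xi(a)=\omega(\chi a)$ and the supremum is over all such $\omega$ satisfying (6.6).

*Step 2: the bound at one site.* If $S_0$ has at most $m$ points, then $d_q=0$ by Lemma VI.6. Otherwise, choose any $u^0\in S_0$ and introduce the coordinate $v=\rho(u-u^0)$. Let $0,v_1,\dots,v_s$ be the points of $S$ in this coordinate, and let $\Gamma=\Gamma(v_1,\dots,v_s)$. We claim that
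$$d_q\lesssim\min(1,\tau_j/\Gamma)^T.\tag{6.8}$$

Let $\omega$ satisfy (6.6), and take $e$ and $f$ from Lemma VI.6. The coordinate $v$ differs from $(x-x_Q)/\ell_j$ by a bounded translation, and $\mathcal D$ is translation invariant. Hence
$$|\omega(\Theta_j\,g(v))|\lesssim\rho\tau_j|g|\qquad(g\in\mathcal D).\tag{6.9}$$

On fields parallel to $e$, the functional $\omega$ sees only $S_0$. There $\Theta_j=\tilde\chi=1$, because $q$ is a site. We may therefore insert or remove these two cutoffs in such fields. The field $e$ is divergence free, and so is $\langle e',v\rangle e$ for every unit vector $e'\in\mathbb R^d$ orthogonal to $e$. By (6.9),
$$|\omega(e)|\lesssim\rho\tau_j,\qquad|\omega(\langle e',v\rangle e)|\lesssim\rho\tau_j.\tag{6.10}$$
By the second inequality in (6.6), every monomial $v^I$ of degree between $2$ and $m$ satisfies
$$|\omega(v^Ie)|\lesssim\rho^2\le\rho\tau_j.\tag{6.11}$$

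It remains to control $\omega(\langle e,v\rangle e)$. Let $\psi$ and $k$ attain the maximum in the definition of $\Gamma$, and put
$$\tilde\psi(v)=\int_0^{\langle e,v\rangle}\partial_k\psi\big(v-\langle e,v\rangle e+ye\big)\,dy.$$
This polynomial has degree at most $m$ and bounded norm. Its derivative along $e$ is $\partial_k\psi$, so $\tilde\psi e-\psi e_k\in\mathcal D$. Since $\psi$ vanishes at every point of $S$, (6.9) gives $|\omega(\tilde\psi(v)e)|\lesssim\rho\tau_j$.

The polynomial $\tilde\psi$ equals $\partial_k\psi(0)\langle e,v\rangle$ plus terms of degree at least two. By (6.11),
$$\Gamma\,|\omega(\langle e,v\rangle e)|\lesssim\rho\tau_j.$$
Combine this with (6.10), and recall that $u=u^0+v/\rho$ with $u^0$ bounded. We find that $|\omega(fe)|\lesssim\tau_j/\Gamma$. Lemma VI.6 gives $\Delta(\xi)^2\lesssim\tau_j/\Gamma$. Since also $\Delta(\xi)=O(1)$, (6.7) proves (6.8).

*Step 3: averaging over the sample points.* Fix $j$ and $s$, with $m\le s\le2m-1$. Consider the event that $Q$ has level $j$, that $S$ has $s+1$ points, and that $S_0$ has at least $m+1$ points. Label the sample points of $Q$ as $x_0,\dots,x_s$, with the first $m+1$ belonging to $S_0$. If $j\ge1$, the parent of $Q$ contains at least $2m-s$ further sample points.

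We bound the contribution of this event to $\mathbb E\,d_q$ by summing (6.8) over all choices of indices and using the upper bound on the density. Given $x_0\in q$, enlarge the range of $x_1,\dots,x_m$ to the ball of radius $\sqrt d\,r$ about $x_0$. Enlarge the range of $x_{m+1},\dots,x_s$ to the ball of radius $\sqrt d\,\ell_j$ about $x_0$. This domain is invariant under simultaneous rotation about $x_0$.

If $m<d$, we apply Lemma VI.7 and note that $|v|^{-m}$ is locally integrable on $\mathbb R^d$. If $m=d$, we bound the minimum in (6.8) by $1=\tau_j^{m(d-m)}$. In both cases the contribution is
$$\lesssim(nr^d)^{m+1}\,(n\ell_j^d)^{s-m}\,(n\ell_j^d)^{2m-s}\,\tau_j^{m(d-m)}.$$
The third factor comes from the further points in the parent cube. For $j=0$ it may be inserted anyway, since $nh^d\asymp1$.

We have $n\ell_j^d\le2^{-jd}$ and $\tau_j\lesssim2^{j(1+1/d)}t$. Also $(1+1/d)(d-m)\le d-1/d$. The contribution is therefore
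$$\lesssim2^{-jm/d}\,(nr^d)^{m+1}t^{m(d-m)},$$
which is summable over $j$ and $s$.

Finally, $q$ contains more than $2m$ points with probability $O((nr^d)^{2m+1})$. Since $nr^d\le t^{d/\beta}\le t^{d-m}$, this is also $O((nr^d)^{m+1}t^{m(d-m)})$. There are at most $r^{-d}$ sites, so
$$\sum_q\mathbb E\,d_q\lesssim n\,(nr^d)^m\,t^{m(d-m)}\le nt^\kappa.\qquad\square$$

### F. The main theorem

**Theorem VI.9.** *Let $1\le p<\infty$ and $0<\alpha<1$, and suppose that Assumptions 1–3 hold. Then, for all sufficiently large $n$ and all $\sigma\in[0,1]$,*
$$\varepsilon^*\asymp n^{-\frac\beta d-\frac1{\max(p,\kappa)}}+\sigma^{\frac\beta{1+\beta}},\qquad\kappa=\frac{md}\beta+m(d-m).$$
*The upper bound is attained by Algorithm 1, with $r_{max}$ as in Proposition VI.2, and this algorithm never rejects a true constraint. The lower bound holds for all tests, even if the sampling density is known.*

*Proof.* The upper bound follows from Proposition VI.2 and the first note in Section IV-C. By Lemma VI.3, it remains to prove that $\varepsilon^*\gtrsim n^{-\beta/d-1/\kappa}$ for exact values.

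Choose the least $j_0$ for which the bound in Proposition VI.8 is at most $(1-\alpha)/2$. Then $t\asymp n^{-1/\kappa}$, and by (6.1),
$$r^\beta=th^\beta\asymp n^{-\beta/d-1/\kappa}\ge h^{2\beta}.$$
By (P1), we can fix $\eta>0$, independently of $n$, so that $F_{G^0},F_{G^1}\in\mathcal F$ and the term $C\eta|J_G|^2$ in (6.2) is at most $\zeta r^\beta/4$.

By (P2), $F_{G^0}$ obeys the constraint almost surely. By (P3), with probability $1-o(1)$,
$$V_p(F_{G^1})\ge V_1(F_{G^1})\gtrsim r^\beta.$$
The samples of $F_{G^0}$ and $F_{G^1}$ are at total variation distance at most $(1-\alpha)/2$. At a small constant multiple of $r^\beta$, every test therefore has risk at least
$$1-\frac{1-\alpha}2-o(1),$$
which exceeds $\alpha$ for large $n$. $\square$

## VII. Conclusion and future work

We found, up to constant factors, the smallest violation of a constraint on the Jacobian matrix that can be detected from random sample values. For every admissible constraint, the exponent depends on the constraint only through its rank. With exact values, it is always strictly better than the exponent for estimating the Jacobian matrix. A constrained and renormalized form of the nearest neighbor loss of [1] attains it.

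Three questions remain. For equality constraints, such as $\operatorname{div}F=0$, the remark after Proposition VI.2 gives an upper bound, but our lower bound uses the interior of $K$. For smoother functions, the inequality $\tau_j\ge\rho$ used in (6.11) is no longer available, and larger clusters of sample points may become useful. Finally, we have treated arbitrary bounded errors. It would be interesting to determine the sharp transition, under independent noise of growing variance, from (1.1) to the regime of [5], where testing is essentially as hard as estimation.
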